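# A Direct Proof of the Optimality of the Reinforcement Learning Kelly Strategy

Claude

*Autonomous unpublished manuscript*

The reinforcement learning (RL) Kelly strategy of Jiang, Saunders and Weng is the Gaussian solution of an entropy-regularized portfolio problem. It was derived from a Hamilton-Jacobi-Bellman equation. This paper proves its optimality by comparing rewards path by path, using an integration by parts and one elementary inequality. No dynamic programming, partial differential equation or verification theorem is needed. The proof covers all admissible controls and general time-varying temperature parameters, and it also shows that the optimal control is unique.

*Keywords:* Kelly criterion; entropy regularization; numéraire portfolio; reinforcement learning.

*JEL Classification:* G11, C61

## 1. Introduction

An investor who follows the Kelly criterion maximizes the expected logarithm of terminal wealth. When the stock price is a geometric Brownian motion, the solution keeps a constant portion of wealth in the stock (Merton 1971). This can be proved without dynamic programming. The ratio of any competing wealth to the Kelly wealth has expectation at most one, so the logarithm of the ratio has expectation at most zero. The bound on the ratio is known as the numéraire property (Bell and Cover 1980, 1988, Long 1990).

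In the RL framework of Wang *et al.* (2020) and Wang and Zhou (2020), the investor chooses a distribution over actions and is rewarded for its entropy. Jiang *et al.* (2022) bring this framework to the Kelly criterion. Their main result, Theorem 3.2 of that paper, solves the problem in closed form when the action is the amount invested and the weight on entropy varies over time. They first invoke the dynamic programming principle to obtain a Hamilton-Jacobi-Bellman (HJB) equation. They then maximize over densities by Lagrangian duality, guess the form of a solution to the resulting nonlinear equation, and solve for its coefficients. This route also requires a verification that the solution found is the value function, a step that is not written out there.

Later work on logarithmic utility takes the same route. Chau *et al.* (2024) control the portion of wealth under a constant temperature, and maximize in the HJB equation with the Donsker-Varadhan formula. Li *et al.* (2026) add consumption and a no-shorting constraint, and prove verification theorems for Markov policies. Their admissible policies are required to satisfy a moment condition that makes the relevant stochastic integral a martingale (their Definition 2.2(iv)).

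In this paper, we show that the numéraire argument extends to the RL problem and gives the whole theorem of Jiang *et al.* (2022). The resulting proof is simpler in three respects. First, the form of the value function comes from an integration by parts, so there is no equation to derive, solve or verify. Second, the maximization over densities uses only $\log y\le y-1$ and the Cauchy-Schwarz inequality in the plane. Third, that maximization leaves a negative square, which dominates the compensator of a stochastic exponential. We therefore never need to show that a competing control produces a true martingale.

The ingredients are classical. Pointwise maximization of the growth rate is standard for logarithmic utility, and our time-dependent weight is the analogue of the one that arises in problems with consumption (see, e.g., Goll and Kallsen 2000). The maximum entropy property of the Gaussian distribution is in Cover and Thomas (1991). The scaling identity for entropy appears as equation (28) of Jiang *et al.* (2022). Our pointwise inequality can also be deduced from the Gaussian transportation inequality of Talagrand (1996), although we prove it from scratch. The contribution here is to combine these ideas into a pathwise comparison of regularized rewards.

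Section 2 recalls the classical problem and its numéraire argument. Section 3 states the pointwise inequality and the main theorem. Section 4 treats the companion problem in which the control is the portion of wealth, and section 5 concludes. The proofs are in Appendix A. Appendix B comments on the sign of the wealth process.

## 2. Kelly Criterion Problem

Let $W$ be a standard Brownian motion on a filtered probability space $(\Omega,\mathcal F,\{\mathcal F_s\}_{0\le s\le T},\mathbb P)$. The stock has volatility $\sigma>0$ and Sharpe ratio $\rho\in\mathbb R$. Holding the discounted amount $u_s$ in the stock gives the discounted wealth
$$dx_s=\rho\sigma u_s\,ds+\sigma u_s\,dW_s,\qquad x_0>0 .$$
The Kelly strategy $u_s=\rho x_s/\sigma$ produces $x_s^*=x_0\exp(\rho^2s/2+\rho W_s)$, so that
$$\mathbb E[\log x_T^*]=\log x_0+\frac{\rho^2}{2}T. \tag{1}$$

We use the following standard fact (Karatzas and Shreve 1991, section 3.5). If $\theta$ is progressively measurable and $\int_t^T\theta_s^2\,ds<\infty$ almost surely, then
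$$Z(\theta):=\exp\left\{\int_t^T\theta_s\,dW_s-\frac12\int_t^T\theta_s^2\,ds\right\}\quad\text{satisfies}\quad \mathbb E[Z(\theta)]\le1. \tag{2}$$
This is Fatou's lemma applied to a positive local martingale.

For any positive wealth process, Itô's formula gives $x_T/x_T^*=Z(\theta)$ with $t=0$ and $\theta_s=\sigma u_s/x_s-\rho$. Since $\log Z\le Z-1$, the Kelly strategy is optimal. Our proof for the RL problem ends in the same way.

## 3. Exploratory Kelly Amount Problem

This section recalls the formulation of Jiang *et al.* (2022) and states the results.

### 3.1. *Exploratory Wealth Process*

For a probability density $\phi$ on $\mathbb R$ with finite second moment, write
$$\alpha(\phi)=\rho\sigma\int_{\mathbb R}z\phi(z)\,dz,\qquad \beta(\phi)=\sigma\left(\int_{\mathbb R}z^2\phi(z)\,dz\right)^{1/2},\qquad \mathcal H(\phi)=-\int_{\mathbb R}\phi(z)\log\phi(z)\,dz .$$
A control is a process of densities $\pi=\{\pi_s,\ t\le s\le T\}$ for the amount invested. It need not be Markov. Starting from $(t,x)\in[0,T]\times\mathbb R_+$, its exploratory wealth process is
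$$dX_s^\pi=\alpha(\pi_s)\,ds+\beta(\pi_s)\,dW_s,\qquad X_t^\pi=x. \tag{3}$$
As in the original formulation, this Itô process is understood to be well defined, so that $\int_t^T\beta^2(\pi_s)\,ds<\infty$ almost surely, and its state space is $\mathbb R_+$. We take $\mathbb R_+=(0,\infty)$. Appendix B shows that including zero changes nothing.

### 3.2. *Entropy-Regularized Objective*

The temperature parameter is a measurable function $\lambda_a:[0,T]\to(0,\infty)$. Define
$$f(t)=1+\int_t^T\lambda_a(s)\,ds,\qquad g_a(t)=\int_t^T\left[\frac{\rho^2}{2}f(s)-\frac{\lambda_a(s)}{2}\log\frac{\sigma^2f(s)}{2\pi\lambda_a(s)}\right]ds, \tag{4}$$
where $2\pi$ always denotes the numerical constant. We assume only that these integrals are finite, that is, that $\lambda_a$ and $\lambda_a\log\lambda_a$ are integrable.

The reward of a control is the random variable
$$R^\pi=\log X_T^\pi+\int_t^T\lambda_a(s)\mathcal H(\pi_s)\,ds .$$
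The control is admissible, written $\pi\in\mathcal A(t,x)$, if

(i) each $\pi_s$ is almost surely a probability density;

(ii) $\int_A\pi_s(u)\,du$ is progressively measurable for each Borel set $A$;

(iii) $\mathbb E\int_t^T\beta(\pi_s)\,ds<\infty$;

(iv) $\mathbb E|R^\pi|<\infty$.

The exploratory amount problem is
$$V^a(t,x)=\sup_{\pi\in\mathcal A(t,x)}\mathbb E[R^\pi]. \tag{5}$$

### 3.3. *Exploratory Solution*

We begin with an inequality for a single density. It bounds a weighted sum of growth rate and entropy.

**PROPOSITION 3.1** *Let $c,\lambda>0$ and $b^*=\sqrt{\rho^2+\lambda/c}$. Every density $\phi$ with finite second moment satisfies*
$$c\left(\alpha(\phi)-\frac12\beta^2(\phi)\right)+\lambda\mathcal H(\phi)\ \le\ \frac{\rho^2}{2}c-\frac\lambda2\log\frac{\sigma^2c}{2\pi\lambda}-\frac c2\big(\beta(\phi)-b^*\big)^2. \tag{6}$$
*Equality holds if and only if $\phi$ is the density of $\mathcal N\big(\rho/\sigma,\ \lambda/(\sigma^2c)\big)$. For this density, $\alpha(\phi)=\rho^2$ and $\beta(\phi)=b^*$.*

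*Proof.* Given in Appendix A.1. □

The next result is Theorem 3.2 of Jiang *et al.* (2022), with uniqueness added in part (b). In parts (c)-(e), wealth starts from $x_0$ at time $0$.

**THEOREM 3.2** *Problem* (5) *has the following solution.*

*(a) For all $(t,x)\in[0,T]\times\mathbb R_+$,*
$$V^a(t,x)=f(t)\log x+g_a(t).$$

*(b) The supremum is attained by the Gaussian feedback control*
$$\pi_s^*(\,\cdot\,;x)\sim\mathcal N\left(\frac{\rho x}{\sigma},\ \frac{x^2\lambda_a(s)}{\sigma^2f(s)}\right). \tag{7}$$
*Every optimal control agrees with it $ds\otimes d\mathbb P$-almost everywhere.*

*(c) The optimal wealth solves*
$$dX_t^{\pi^*}=\rho^2X_t^{\pi^*}dt+\sqrt{\rho^2+\frac{\lambda_a(t)}{f(t)}}\;X_t^{\pi^*}dW_t, \tag{8}$$
*and equals*
$$X_t^{\pi^*}=x_0\exp\left\{\frac{\rho^2}{2}t+\frac12\log\frac{f(t)}{f(0)}+\int_0^t\sqrt{\rho^2+\frac{\lambda_a(s)}{f(s)}}\,dW_s\right\}. \tag{9}$$

*(d) Its expected terminal log-return is*
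$$\mathbb E[\log X_T^{\pi^*}]=\log x_0+\frac{\rho^2}{2}T-\frac12\log\left(1+\int_0^T\lambda_a(s)\,ds\right).$$

*(e) Whenever the denominator is nonzero, the loss relative to the classical Kelly strategy is*
$$\frac{\mathbb E[\log x_T^*]-\mathbb E[\log X_T^{\pi^*}]}{\mathbb E[\log x_T^*]}=\frac{\log\big(1+\int_0^T\lambda_a(s)\,ds\big)}{2\log x_0+\rho^2T}.$$

*Proof.* Given in Appendix A.2. □

**Remark 1** Two features of the proof help to interpret the theorem.

(a) Scaling an investment by the wealth $X_s$ adds $\log X_s$ to its entropy. A gain in log-wealth at time $s$ is therefore rewarded once at maturity, and again at rate $\lambda_a$ throughout $[s,T]$. Its total weight is $f(s)$. This is why $f$ multiplies $\log x$ in the value function and divides the variance in (7).

(b) Inequality (A4) in the proof, together with (2), gives
$$\mathbb E\left[\exp\left\{\frac{R^\pi-R^{\pi^*}}{f(t)}\right\}\right]\le1\qquad\text{for every }\pi\in\mathcal A(t,x).$$
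This is the numéraire property of the RL Kelly strategy. By Markov's inequality, a competitor's reward exceeds $R^{\pi^*}$ by $y>0$ with probability at most $e^{-y/f(t)}$.

## 4. Exploratory Kelly Portion Problem

Jiang *et al.* (2022) also consider controls $\phi_s$ that are densities for the portion of wealth invested. The wealth and the reward are then
$$\frac{dX_s^\phi}{X_s^\phi}=\alpha(\phi_s)\,ds+\beta(\phi_s)\,dW_s,\qquad R^\phi=\log X_T^\phi+\int_t^T\lambda_p(s)\mathcal H(\phi_s)\,ds,$$
where $\lambda_p$ satisfies the same assumptions as $\lambda_a$. Admissibility and the value function $V^p$ are defined as in section 3.2. Their Theorem 4.1 follows from the same argument, with the weight $f$ replaced by $1$.

**THEOREM 4.1** *The portion problem has the value function*
$$V^p(t,x)=\log x+\int_t^T\left[\frac{\rho^2}{2}-\frac{\lambda_p(s)}{2}\log\frac{\sigma^2}{2\pi\lambda_p(s)}\right]ds,$$
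*and its almost everywhere unique optimal control is $\phi_s^*\sim\mathcal N\big(\rho/\sigma,\ \lambda_p(s)/\sigma^2\big)$. Starting from $x_0$, the optimal wealth is*
$$X_t^{\phi^*}=x_0\exp\left\{\frac{\rho^2}{2}t-\frac12\int_0^t\lambda_p(s)\,ds+\int_0^t\sqrt{\rho^2+\lambda_p(s)}\,dW_s\right\}.$$
*Its expected terminal log-return falls short of* (1) *by $\frac12\int_0^T\lambda_p(s)\,ds$.*

*Proof.* By Itô's formula, identity (A2) of Appendix A.2 holds for $R^\phi$ with $(f,\lambda_a)$ replaced by $(1,\lambda_p)$. Steps 2 and 3 there use only (A2) and the fact that the weight is nonincreasing, bounded and at least one, so they apply unchanged. The last two claims follow by solving $dX_s^{\phi^*}/X_s^{\phi^*}=\rho^2ds+\sqrt{\rho^2+\lambda_p(s)}\,dW_s$. □

## 5. Conclusion

The RL Kelly strategy is optimal for the same reason as the classical Kelly strategy. After scaling, the excess reward of any competitor is at most the logarithm of a stochastic exponential, and so has nonpositive mean. The amount and portion problems differ only in the weight they attach to the growth of log-wealth.

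The argument relies on the logarithmic scaling shared by the utility function and the differential entropy. A natural question is whether a similar comparison exists for power utility with a wealth-dependent temperature.

## Appendix A: Proofs of Results

### A.1. *Proof of Proposition 3.1*

Let $\phi$ have mean $p/\sigma$ and standard deviation $q/\sigma>0$. Then $\alpha(\phi)=\rho p$ and $b:=\beta(\phi)=\sqrt{p^2+q^2}$. Put $k=\sqrt{\lambda/c}$, so that $b^*=\sqrt{\rho^2+k^2}$.

Let $\gamma$ be the Gaussian density with the same mean and variance as $\phi$. Since $\log\gamma$ is quadratic and $\log y\le y-1$,
$$\mathcal H(\phi)-\mathcal H(\gamma)=\int_{\{\phi>0\}}\phi\log\frac\gamma\phi\,dz\le\int_{\{\phi>0\}}(\gamma-\phi)\,dz\le0 .$$
Using also $\log(q/k)\le q/k-1$, we get
$$\mathcal H(\phi)\le\frac12\log\frac{2\pi eq^2}{\sigma^2}\le-\frac12\log\frac{\sigma^2c}{2\pi\lambda}+\frac qk-\frac12. \tag{A1}$$
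As $\lambda=ck^2$, the left side of (6) is therefore at most
$$-\frac\lambda2\log\frac{\sigma^2c}{2\pi\lambda}+c\left(\rho p+kq-\frac{b^2}{2}-\frac{k^2}{2}\right).$$
By the Cauchy-Schwarz inequality, $\rho p+kq\le b^*b$. The expression in parentheses is thus at most $\rho^2/2-(b-b^*)^2/2$, which proves (6).

Both inequalities in (A1) are equalities exactly when $\phi=\gamma$ and $q=k$. Given $q=k$, the Cauchy-Schwarz inequality is an equality exactly when $p=\rho$. □

### A.2. *Proof of Theorem 3.2*

*Step 1: the reward.* Fix $(t,x)$ and a control $\pi$ with wealth $X$. Let $\phi_s(z)=X_s\pi_s(zX_s)$ be the density of the portion invested, and put $b_s=\beta(\phi_s)$. A change of variables and Itô's formula give
$$\mathcal H(\pi_s)=\mathcal H(\phi_s)+\log X_s,\qquad d\log X_s=\left(\alpha(\phi_s)-\tfrac12b_s^2\right)ds+b_s\,dW_s .$$
Here $\int_t^Tb_s^2\,ds<\infty$ almost surely, because $b_s=\beta(\pi_s)/X_s$ and $X$ is continuous and positive. Since $df=-\lambda_a\,ds$ and $f(T)=1$, integration by parts yields
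$$\log X_T+\int_t^T\lambda_a(s)\log X_s\,ds=f(t)\log x+\int_t^Tf(s)\,d\log X_s .$$
Hence
$$R^\pi=f(t)\log x+\int_t^T\Big[f(s)\big(\alpha(\phi_s)-\tfrac12b_s^2\big)+\lambda_a(s)\mathcal H(\phi_s)\Big]ds+\int_t^Tf(s)b_s\,dW_s. \tag{A2}$$
The term in square brackets is the left side of (6) with $c=f(s)$ and $\lambda=\lambda_a(s)$.

*Step 2: the Gaussian control.* Under (7), $\phi_s$ is the equality case of Proposition 3.1. So $\alpha(\phi_s)=\rho^2$, and $b_s$ equals the deterministic, square integrable function $b_s^*=\sqrt{\rho^2+\lambda_a(s)/f(s)}$. The wealth equation becomes the linear equation (8), whose unique solution is positive and has mean $xe^{\rho^2(s-t)}$ at time $s$. This gives condition (iii), and conditions (i) and (ii) are clear. By (A2), equality in (6), and (4),
$$R^{\pi^*}=f(t)\log x+g_a(t)+\int_t^Tf(s)b_s^*\,dW_s. \tag{A3}$$
This is a Gaussian variable with mean $f(t)\log x+g_a(t)$. In particular, (iv) holds and $\pi^*$ is admissible.

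*Step 3: the comparison.* Let $\pi\in\mathcal A(t,x)$ and put $\theta_s=f(s)(b_s-b_s^*)/f(t)$. Apply (6) in (A2), subtract (A3), and use $f(s)\le f(t)$ for $s\ge t$. Almost surely,
$$\frac{R^\pi-R^{\pi^*}}{f(t)}\ \le\ \int_t^T\theta_s\,dW_s-\frac12\int_t^T\frac{f(t)}{f(s)}\,\theta_s^2\,ds\ \le\ \log Z(\theta)\ \le\ Z(\theta)-1. \tag{A4}$$
Both ends are integrable, so (2) gives $\mathbb E[R^\pi]\le\mathbb E[R^{\pi^*}]$.

If $\pi$ is also optimal, the left end of (A4) has mean zero and the right end has mean at most zero. All of (A4) is then an equality almost surely, so (6) is an equality for almost every $(s,\omega)$. By Proposition 3.1, $\pi$ follows the feedback rule (7). This proves (a) and (b).

*Step 4: the explicit formulas.* By (8), the drift of $\log X^{\pi^*}$ is $\rho^2/2-\lambda_a/(2f)=\rho^2/2+(\log f)'/2$. Integrating gives (9) and proves (c). Taking the mean of $\log X_T^{\pi^*}$ and using $f(T)=1$ gives (d). Part (e) follows from (d) and (1). □

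## Appendix B: The Sign of the Wealth Process

This appendix concerns only the reading of the state space $\mathbb R_+$ in section 3.1.

### B.1. *Allowing Zero Wealth*

Suppose that $\pi$ satisfies (i)-(iv) and that its wealth $X$ is only assumed nonnegative. Put $\eta_s=\alpha(\pi_s)/\beta(\pi_s)$, so that $|\eta_s|\le|\rho|$. Let $L>0$ solve $dL_s=-\eta_sL_s\,dW_s$ with $L_t=1$. Then
$$d(L_sX_s)=L_s\big(\beta(\pi_s)-\eta_sX_s\big)\,dW_s .$$
Thus $LX$ is a nonnegative continuous local martingale, hence a supermartingale, and it stays at zero once it reaches zero. Condition (iv) forces $X_T>0$ almost surely. So $X$ is positive throughout $[t,T]$, and the admissible set is the same.

### B.2. *Allowing Negative Wealth*

The restriction to $\mathbb R_+$ cannot be removed, because conditions (i)-(iv) alone admit doubling strategies. Take $t=0$, a constant $\lambda_a$, and a level $K>\max(x,1)$. Use $\pi_s\sim\mathcal N\big(0,\ 1/(\sigma^2(T-s))\big)$ until the first time $\tau$ at which wealth equals $K$, and use (7) afterwards.

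Before $\tau$, wealth is $x+\int_0^s(T-v)^{-1/2}dW_v$. This is a Brownian motion run on a clock that diverges as $s\uparrow T$, so $\tau<T$ almost surely. Condition (iii) holds because $(T-s)^{-1/2}$ is integrable and the mean wealth after $\tau$ is at most $Ke^{\rho^2T}$. Applying (A3) from time $\tau$ gives
$$R^\pi=\frac{\lambda_a}{2}\int_0^\tau\log\frac{2\pi e}{\sigma^2(T-s)}\,ds+f(\tau)\log K+g_a(\tau)+\int_\tau^Tf(s)b_s^*\,dW_s .$$
This reward is integrable, and its mean is at least $\log K-C$ with $C$ independent of $K$. If negative wealth were allowed, the value would therefore be infinite.
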